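# Explicit Error and Optimal Head Counts for Memorization in Attention-only Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dana, Pydi and Chevaleyre state that a one-layer attention-only Transformer with $Hd_h+d\ge T_\varepsilon$ reaches the best divergence allowed by its embedding dimension, up to an error $C\varepsilon\|WE\|_2$ whose constant is uncontrolled. We replace this error by $\varepsilon\log N$, where $N$ is the dictionary size. The bound holds for every target distribution when the embedding dimension exceeds the context size, and a second explicit bound covers longer contexts. We also show that the condition $Hd_h+d\ge T_\varepsilon$ is insufficient in general, and we determine the correct number of heads for exact memorization up to absolute constants. With long contexts and a large dictionary, it is of order $T/d_h+T\log\log T/\log T$.

## 1 INTRODUCTION

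An attention layer can store information in its weights without help from an MLP. Mahdavi et al. (2024) proved this for linearly independent inputs. Dana et al. (2025) considered token sequences and two tasks for an Attention-only Transformer (AoT).

In the **association** task, each sequence has one correct next token, which must receive the largest logit.

In the **distribution** task, each sequence has a next-token distribution, and the loss is the $KL$-divergence averaged over a prior on sequences.

The main theorem of Dana et al. treats the second task by interpolating the $T_\varepsilon$ sequences that carry all but $\varepsilon$ of the prior. Two problems remain. First, the interpolant may be enormous on the other sequences. The error therefore contains a constant for which no bound is known, and the theorem gives no rate as the number of heads grows. Second, the stated number of heads turns out to be too small in general.

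We make three contributions.

1. We construct AoTs that memorize the likely sequences and are nearly silent on all others. The error is $\varepsilon\log N$, with no assumption on the target (Theorem 1). For a fixed context size and a large dictionary, the number of heads has the optimal order. Theorem 2 gives an explicit error for every context size.
2. We determine the worst-case number of heads for exact memorization, up to absolute constants, in all parameters of the model (Proposition 1 and Theorem 3).
3. We deduce that heads of inner dimension one store asymptotically at least $d$ associations each, and that $O(2^n/n)$ heads compute any Boolean function of $n$ bits. The bounds of Rajaraman et al. (2026) and Viswanathan et al. (2026) are of order $2^n$.

Complete proofs are in the appendix.

## 2 FORMALISM

We use the model of Dana et al. Let $N,S,d\ge2$ be the dictionary size, context size and embedding dimension. A sequence $t\in[N]^S$ is embedded as $x_s=e(t_s)+pos_s\in\mathbb R^d$. Each of the $H$ heads has two $d\times d$ matrices $W^h_{QK}$ and $W^h_{OV}=W_O^hW_V^h$, of rank at most $d_h\le d$. The logits are

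$$\mathcal T(t)=W_U\Big(x_S+\sum_{h=1}^HW^h_{OV}A^h(t)\Big),\qquad A^h(t)=\frac{\sum_s\exp(x_S^\top W^h_{QK}x_s)\,x_s}{\sum_s\exp(x_S^\top W^h_{QK}x_s)}.$$

The numbers $x_S^\top W^h_{QK}x_s$ are the *scores* of the head.

A target $\pi$ consists of a prior on sequences and next-token distributions $\pi_t$. For a logit map $f$, put
$$d_{KL}(\pi,f)=\mathbb E_{t\sim\pi}\big[d_{KL}(\pi_t\,\|\,\mathrm{Softmax}\,f(t))\big].$$
The set $\mathcal L(N,S,p)$ of **sequence encoders** consists of the maps $f=WE$ with $W\in\mathbb R^{N\times p}$ and $E:[N]^S\to\mathbb R^p$. Every AoT lies in $\mathcal L(N,S,d)$, so its divergence is at least
$$d_{KL}(\pi,\mathcal L):=\inf_{f\in\mathcal L(N,S,d)}d_{KL}(\pi,f).$$
The **excess** of $H$ heads is $\inf_{\mathcal T}d_{KL}(\pi,\mathcal T)-d_{KL}(\pi,\mathcal L)$, where $\mathcal T$ ranges over AoTs with $H$ heads. We write $\|f\|_\infty$ for the largest absolute logit of $f$.

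Fix $0\le\varepsilon<1$. Throughout, $X$ is a smallest set of sequences with prior mass at least $1-\varepsilon$, and $T=T_\varepsilon=|X|$. A sequence is *constant* if it repeats one token $S$ times. Let $\kappa\le N$ be the number of constant sequences in $X$. If sequences begin with a dedicated start token, then $\kappa=0$.

## 3 THE MEMORIZATION LIMIT OF ATTENTION HEADS

Many sequences can be formed from a few tokens and a few positions. On such sequences a head has few useful parameters, however large $d$ is. The following quantity measures this effect.

**Definition 1.** For $1\le T\le N^S$, let
$$\Delta(j)=\min(N,j)^{\min(S,j)},\qquad\rho(T)=\min\{j\ge1:\Delta(j)\ge T\}.$$

Since $\Delta(j)=\min(j^j,j^S,N^j,N^S)$, we have for large $T$, up to absolute constants,
$$\rho(T)\asymp\max\Big\{T^{1/S},\ \frac{\log T}{\log N},\ \frac{\log T}{\log\log T}\Big\}.$$

**Proposition 1.** There is an absolute constant $T_*$ with the following property. Let $T_*\le T\le N^S-N$, $p=\min(d,N-1)$ and $r=\min(d,\rho(T))$. If
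$$H<\frac{T}{192\,r}\Big\lceil\frac{\min(p,r)}{d_h}\Big\rceil,$$
then the excess of $H$ heads is positive for some $\pi$ whose prior is uniform on $T$ non-constant sequences and whose conditionals have full support.

When $N>d$, zero excess thus requires $\Omega(T/d_h+T/\rho(T))$ heads in the worst case. The second term contradicts Theorem 1 of Dana et al., read with the value $H=\lceil(T_0-d)/d_h\rceil$ used in its proof. The gap is in their Lemma 2. Its proof shows that the outputs of a head lie in no hyperplane, which lets a new head raise the rank by one but not necessarily by $d$.

The known fact that one head cannot compute XOR (see Rajaraman et al., 2026) gives a small counterexample. Take $N=d=d_h=2$, $H=1$ and the four sequences $(a,b,1)$, so that $Hd_h+d=4$. The logit difference has the form $(F(a)+G(b))/Z(a,b)$ with $Z>0$. It cannot be positive when $a=b$ and negative when $a\neq b$.

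## 4 MEMORIZATION CAPACITY WITH AN EXPLICIT ERROR

Our main result controls the AoT on all $N^S$ sequences.

**Theorem 1.** Let $d>S$ and $d_h\ge2$. Suppose that $H\ge ST$, or that
$$H\ \ge\ S^2\,\frac Tk+2S^4\,T^{1-1/S}+S\kappa\tag{1}$$
for some integer $1\le k\le d_h$ with $(k+1)S<d$. Then for every $\gamma>0$ there is an AoT with $H$ heads such that
$$d_{KL}(\pi,\mathcal T)\le d_{KL}(\pi,\mathcal L)+\varepsilon\log N+\gamma .$$
More precisely, for every $f\in\mathcal L(N,S,d)$, such AoTs approximate $f\cdot\mathbf 1_X$ uniformly on $[N]^S$ to any accuracy.

**Remarks 1.**

- The error involves no condition number and no norm of the target. The conditionals need not have full support, so the association task is included.
- For fixed $S$ and $\kappa=0$, the theorem uses $O(T/d_h+T^{1-1/S})$ heads. This matches Proposition 1 when $N>d$. For general $S$, the two bounds differ by a factor $O(S^4)$ (Appendix A.7).
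- The construction depends on the prior only through $X$. Outside $X$, the model predicts an almost uniform distribution.

An explicit error gives a scaling law.

**Corollary 1.** Let $d>S$, $d_h\ge2$ and $H\ge S$. If the $i$-th most likely sequence has probability at most $Bi^{-a}$ with $a>1$, then the excess is at most
$$\frac B{a-1}\lfloor H/S\rfloor^{1-a}\log N.$$
Conversely, if $N=2$ and $HS^2/2^S$ is below an absolute constant, some such target with $B=1$ has excess $\Omega_a((HS^2)^{1-a})$.

The next theorem removes the condition $d>S$.

**Theorem 2.** Let $S,d,d_h$ be arbitrary and $\kappa=0$. Let $f\in\mathcal L(N,S,d)$, $0<\delta\le1/2$ and $1\le L<d$. There is an AoT with $O\big(L\frac{ST}\delta\log\frac{ST}\delta\big)$ heads such that
$$d_{KL}(\pi,\mathcal T)\le d_{KL}(\pi,f)+\varepsilon\log N+4(\delta\varepsilon+\delta^L)\|f\|_\infty.$$

For example, if $d>L=\lceil\log_2(1/\varepsilon)\rceil$ and $\delta=1/2$, the error is at most $\varepsilon(\log N+6\|f\|_\infty)$.

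### 4.1 Sketch of the Proof

We group heads so that their outputs cancel on almost every sequence. Split the positions into two nonempty sets $U$ and $D$. Given scores $\sigma_s(t)$, define
$$Y=\frac{\sum_{s\in U}e^{\sigma_s}}{\sum_{s\in D}e^{\sigma_s}},\qquad\bar x_U=\frac{\sum_{s\in U}e^{\sigma_s}x_s}{\sum_{s\in U}e^{\sigma_s}},$$
and define $\bar x_D$ in the same way.

**Lemma 1.** Suppose that $\sigma_s-u\mathbf 1[s\in D]$ are the scores of a head for every real $u$. Let $c_0,\dots,c_J>0$ be distinct, and let $\ell_1,\dots,\ell_k$ be linear forms with $k\le d_h$. Let $\psi_1,\dots,\psi_k$ be $\mathbb R^d$-valued polynomials of degree at most $J$ that vanish at $0$. Then a sum of $J+1$ heads equals
$$\sum_{i=1}^k\ell_i(\bar x_D-\bar x_U)\,\frac{\psi_i(Y)}{\prod_{j=0}^J(1+c_jY)}.\tag{2}$$

The fractions in (2) vanish at $Y=0$ and at $Y=\infty$. When the scores are scaled up, only sequences whose top scores in $U$ and $D$ are tied survive. The polynomials then reject partial ties. This stores one sequence with $S$ heads.

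To gain the factor $k$, we store a sunflower of $k$ sequences with one group of heads, giving each petal its own scale. The Erdős–Rado argument splits $X$ into few sunflowers. For Theorem 2, we instead use $Y$ as a random hash of the sequence and place a polynomial bump at each stored value.

## 5 OPTIMAL HEAD COUNT FOR EXACT MEMORIZATION

If the constant in the error may remain implicit, as in Dana et al., we can remove the factors of $S$ and match Proposition 1.

**Theorem 3.** Let $S,d,d_h$ be arbitrary, $1\le p,k\le d$ and $f\in\mathcal L(N,S,p)$. There is an AoT with at most
$$\Big\lceil\frac{\min(p,k)}{d_h}\Big\rceil\Big(\frac Tk+\frac{24\,T}{\rho(T)}+\kappa\Big)$$
heads that equals $f$ on $X$. It satisfies $d_{KL}(\pi,\mathcal T)\le d_{KL}(\pi,f)+C\varepsilon\|f\|_\infty$, where $C$ does not depend on $f$.

With $k=d_h$ and $\kappa=0$, the count is $T/d_h+24T/\rho(T)$. This recovers the rate of $d_h$ sequences per head as $T\to\infty$, together with the necessary correction.

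**Corollary 2.** Let $H^*(T)$ be the least number of heads with zero excess for every target whose prior is supported on $T$ non-constant sequences. For $T,p,r$ as in Proposition 1,
$$\frac1{192}\ \le\ \frac{H^*(T)}{\frac Tr\big\lceil\min(p,r)/d_h\big\rceil}\ \le\ 25.$$
In particular, if $N>d$ and $S\ge\log_2T$, then $H^*(T)\asymp T/d_h+T\log\log T/\log T$.

**Corollary 3.** Any $T$ associations can be memorized with at most $T/d+24T/\rho(T)+\kappa$ heads of inner dimension one. Any Boolean function of $n\ge2$ bits, followed by a fixed query token, can be computed with $d=n$ and at most $25\cdot2^n/n+1$ such heads.

To prove Theorem 3, we show that for rank computations the exponentiated scores can be treated as free variables of either sign. Softmax denominators can then vanish, and near such a pole a head sees only the sequences whose denominators vanish. A Sylvester–Gallai theorem provides $\Omega(\rho(T))$ denominators that vanish independently while the others do not.

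## 6 RELATED WORK

**Memorization in one attention layer.** The closest work is Dana et al. (2025), from whom we take the model, the sequence-encoder benchmark, and the use of generic embeddings with independent exponentials. Mahdavi et al. (2024) memorize $H(\min(S,d_h)-1)+1$ examples under linear independence assumptions, without controlling other inputs. The table compares the bounds for $N>d$ and $\kappa=0$, omitting $\gamma$.

| Result | Conditions | Heads | Error |
|---|---|---|---|
| Dana et al., as stated | full support | $(T-d)/d_h$, insufficient in general | $C\varepsilon\lVert WE\rVert_2$, $C$ implicit |
| Theorem 1 | $d>S$, $d_h\ge2$ | $O(S^3T/d_h+S^4T^{1-1/S})$ | $\varepsilon\log N$ |
| Theorem 2 | $d>\lceil\log_2(1/\varepsilon)\rceil$ | $\tilde O(ST)$ | $\varepsilon(\log N+6\lVert f\rVert_\infty)$ |
| Theorem 3 | none | $T/d_h+24T/\rho(T)$ | $C\varepsilon\lVert f\rVert_\infty$, $C$ implicit |

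**Head complexity of Boolean functions.** Rajaraman et al. (2026) prove that $2^n$ heads suffice and that $\Omega(2^n/n^2)$ are needed. Viswanathan et al. (2026) give the upper bound $2^n-1$. Corollary 3 reduces this gap from order $n^2$ to order $n$. Both papers combine heads by partial fractions, and Lemma 1 is a vector version of that idea. Our lower bound uses a reduction to effective parameters like that of Rajaraman et al., followed by a dimension count like that of Madden et al. (2024).

**Other memories.** Kim et al. (2023), Madden et al. (2024) and Kajitsuka and Sato (2025) use attention to distinguish sequences and MLPs to store the labels. Nichani et al. (2024) store structured facts in attention. Cabannes et al. (2024) derive scaling laws for linear associative memories under Zipf priors.

**Tools.** We use the sunflower argument of Erdős and Rado (1960), and a consequence of Hansen's theorem (1965) due to Bonnice and Edelstein (1967). Fefferman (1994) separates network units by their poles, and Kim and Kim (2026) do so for attention heads. Fitting successive residuals, as in Theorem 2, is used for MLP memorization by Bubeck et al. (2020).

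## 7 CONCLUSION

An attention layer can memorize the likely sequences while paying only the loss of a uniform guess on the rest. For a large dictionary, each head stores on the order of $\min(d_h,\rho(T))$ distributions in the worst case.

We do not know whether the explicit error requires the extra factors of $S$, or whether Corollary 3 is optimal. Our constructions use unrestricted real weights, and we make no claim about finite precision or training.

## References

- W. Bonnice and M. Edelstein (1967). Flats associated with finite sets in $\mathbb P^d$. *Nieuw Arch. Wisk.* 15.
- S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks. *NeurIPS*.
- V. Cabannes, E. Dohmatob and A. Bietti (2024). Scaling laws for associative memories. *ICLR*.
- L. Dana, M. S. Pydi and Y. Chevaleyre (2025). Memorization in attention-only Transformers. *AISTATS*. arXiv:2411.10115.
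- L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- P. Erdős and R. Rado (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* 35.
- C. Fefferman (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10.
- J. Geelen and M. E. Kroeker (2022). A Sylvester–Gallai-type theorem for complex-representable matroids. arXiv:2212.03307.
- S. Hansen (1965). A generalization of a theorem of Sylvester on the lines determined by a finite point set. *Math. Scand.* 16.
- T. Kajitsuka and I. Sato (2025). On the optimal memorization capacity of Transformers. *ICLR*.
- J. Kim, M. Kim and B. Mozafari (2023). Provable memorization capacity of Transformers. *ICLR*.
- S. Kim and I. Kim (2026). Provably learning multi-head attention with queries. arXiv:2608.03294.
- L. Madden, C. Fox and C. Thrampoulidis (2024). Next-token prediction capacity: general upper bounds and a lower bound for transformers. arXiv:2405.13718.
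- S. Mahdavi, R. Liao and C. Thrampoulidis (2024). Memorization capacity of multi-head attention in Transformers. *ICLR*.
- E. Nichani, J. D. Lee and A. Bietti (2024). Understanding factual recall in Transformers via associative memories. arXiv:2412.06538.
- R. Rajaraman, R. Sundaram and A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- K. Viswanathan, P. Dimitrov, S. Rocca and S. Sirikonda (2026). Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341.
- A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

## A PROOFS

### A.1 Preliminaries and Lemma 1

**Divergence.** Changing each logit by at most $u$ changes a $KL$-divergence by at most $2u$. Zero logits have divergence at most $\log N$. Hence
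$$d_{KL}(\pi,f\mathbf 1_X)\le d_{KL}(\pi,f)+\varepsilon\log N.\tag{3}$$

**Cost.** For fixed embeddings, say that $G:[N]^S\to\mathbb R^d$ *costs* $H$ if it is a limit of functions $\sum_{h\le H}W^h_{OV}A^h$. Costs add under sums and are preserved by limits. If $G$ costs $H$, then $WG$ is a limit of AoTs with $H$ heads: take $W_U=\eta W$, divide each $W^h_{OV}$ by $\eta$, and let $\eta\to0$. All limits are uniform because the domain is finite.

**Greedy removal.** Let $b$ be positive and nondecreasing. Suppose that whenever $m$ sequences remain, we can remove a group of at least $\min(k,b(m))$ of them. Then $T$ sequences are exhausted in at most
$$\frac Tk+\sum_{m=1}^T\frac1{b(m)}\tag{4}$$
steps. Indeed, a group of size $g$ removed at stage $m$ accounts for the indices $m-g<i\le m$, and each satisfies $1/k+1/b(i)\ge1/g$.

**Growth of $\rho$.** We have $\Delta(1)=1$ and $\Delta(2)=4$. For $j\ge2$, doubling $j$ multiplies each of $j^j$, $j^S$ and $N^j$ by at least $4$. This gives the first inequality below. Iterating it $\lceil\log_4(T/m)\rceil$ times gives the second:
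$$\Delta(2j)\ge\min(N^S,4\Delta(j)),\qquad\rho(T)\le2\rho(m)\sqrt{T/m}\quad(1\le m\le T).\tag{5}$$

**Proof of Lemma 1.** Head $j$ uses $u=\log c_j$, so that
$$A^j=\bar x_U+\frac{\bar x_D-\bar x_U}{1+c_jY}.$$
Partial fractions give vectors $v_{ij}$ with
$$\frac{\psi_i(Y)}{\prod_j(1+c_jY)}=\sum_j\frac{v_{ij}}{1+c_jY}.$$
Setting $Y=0$ shows that $\sum_jv_{ij}=0$. Take $W^j_{OV}x=\sum_i\ell_i(x)v_{ij}$, which has rank at most $k$. In the sum over $j$, the leading terms $\bar x_U$ cancel and (2) remains. ∎

### A.2 Theorem 1

Let $f=WE$. By (3), it suffices to show that $E\mathbf 1_X$ costs $H$, and then to choose $f$ within $\gamma/2$ of the infimum.

Let $pos_s$ be the $s$-th basis vector, and let $e(b)=(0_S,b,b^2,\dots,b^{d-S})$. Every function $\alpha_s+\varphi(t_s)$, with $\alpha\in\mathbb R^S$ and $\varphi$ a polynomial of degree at most $d-S$, is a linear form in $x_s$. The $S$-th coordinate of $x_S$ is $1$, so every such function is also the score of a rank-one $W_{QK}$.

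**Step 1: one sequence costs $S$.** Fix $z\in[N]^S$. Take $U=[S-1]$, $D=\{S\}$ and
$$\sigma_s=\lambda\big(t_s-z_s+\sqrt2\,(t_S-z_S)\mathbf 1[s=S]\big).$$
These scores, with the shifts of Lemma 1, have rank at most two. They give
$$Y=\sum_{s<S}\exp\big(\lambda[(t_s-z_s)-(1+\sqrt2)(t_S-z_S)]\big).$$
As $\lambda\to\infty$, $Y$ tends to an element of $\{0,1,\dots,S-1,\infty\}$. Since $\sqrt2$ is irrational, the limit is $S-1$ exactly when $t=z$.

Apply Lemma 1 with $J=S-1$ and with $\ell_1$ the $S$-th coordinate, so that $\ell_1(\bar x_D-\bar x_U)=1$. Let $\psi_1$ be a suitable multiple of $E(z)\prod_{i=0}^{S-2}(Y-i)$. Then (2) tends to $E(z)\mathbf 1[t=z]$. This proves the theorem when $H\ge ST$.

**Step 2: a sunflower costs $S^2$.** The *pattern* of a sequence is the partition of its positions into *classes* holding equal tokens. A *sunflower* is a set of non-constant sequences with the same pattern, in which each class is of one of two kinds:

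- *shared*: all the sequences hold the same token there;
- *private*: the token that each sequence holds there occurs in no other sequence of the set.

Let $z^1,\dots,z^q$ be a sunflower with $q\le k$. By Step 1 we may assume $q\ge2$. If there are shared classes, let $U$ be their union. Otherwise let $U$ be any one class. In both cases the complement $D$ is a nonempty union of private classes.

Call a token *listed* if it occurs in the sunflower. There are at most $kS$ listed tokens. Each listed token $b$ occurs in a single class, denoted $\mathrm{cl}(b)$. Write $[s]$ for the class of position $s$. Position $s$ of an input $t$ *matches* if $t_s\in\{z^1_s,\dots,z^q_s\}$, or equivalently if $t_s$ is listed and $\mathrm{cl}(t_s)=[s]$.

*Coarse scores.* Take one variable $a_c$ for each class $c$, and two more variables $v,v'$. Let $\varphi_a$ be the Lagrange polynomial with $\varphi_a(b)=-a_{\mathrm{cl}(b)}$ on listed tokens. Let $\Pi$ be the monic polynomial whose roots are the listed tokens. Put
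$$\tau_s(t)=a_{[s]}+\varphi_a(t_s)+(v+v't_s)\Pi(t_s).$$
Its degree in $t_s$ is at most $kS+1\le d-S$. We claim that, for generic $(a,v,v')$ and every $t$:

1. $\tau_s=0$ exactly when $s$ matches;
2. if $s\in U$, $s'\in D$ and $\tau_s=\tau_{s'}$, then both positions match.

There are finitely many equalities to consider, so it suffices to check them as identities of linear forms in $(a,v,v')$. The coefficient of $(v,v')$ is $\Pi(t_s)(1,t_s)$. It is zero on listed tokens, and it is nonzero and injective on the others. On listed tokens, $\tau_s=a_{[s]}-a_{\mathrm{cl}(t_s)}$. This proves the first claim.

For the second, note that $[s]\ne[s']$. If either token is unlisted, an identity forces $t_s=t_{s'}$, and then the difference is the nonzero form $a_{[s]}-a_{[s']}$. If both are listed, the identity $a_{[s]}-a_{\mathrm{cl}(t_s)}=a_{[s']}-a_{\mathrm{cl}(t_{s'})}$ forces both sides to vanish. Fix generic values from now on.

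*Fine scores.* Give each position weight $w_s=1$. Then raise one weight in $D$ by an integer, if needed, so that $w_D=\sum_{s\in D}w_s$ satisfies $w_D\equiv1\pmod{|U|}$ and $w_D\le S-1$. For $R>1$, let $\chi$ be the Lagrange polynomial equal to $i\log R$ on the private tokens of $z^i$ and to $0$ on shared tokens. We use the scores
$$\sigma_s=\lambda\tau_s+\log w_s+\chi(t_s).$$

*Values and filter.* Let $\ell_i(x_s)$ be the Lagrange polynomial in $t_s$ that equals $1$ on the tokens held by $z^i$ in $D$, and $0$ on the other listed tokens.

Put $y^*=|U|/w_D$. This fraction is in lowest terms. Among the fractions $m/n$ with $1\le m\le|U|$ and $1\le n\le w_D$, it therefore arises only from $(m,n)=(|U|,w_D)$. Choose a polynomial $\psi$ of degree at most $J=(S-1)^2$ that equals $1$ at $y^*$ and vanishes at $0$ and at all the other fractions. Fix any distinct $c_0,\dots,c_J>0$ and set
$$\psi_i(Y)=\begin{cases}E(z^i)\,\psi(R^iY)&\text{if $U$ is shared},\\[2pt] E(z^i)\,\psi(Y)\prod_j(1+c_jy^*)&\text{if $U$ is private}.\end{cases}$$
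By Lemma 1, expression (2) is a sum of $J+1\le S^2$ heads.

*First limit: $\lambda\to\infty$.* If $\max_U\tau_s\ne\max_D\tau_s$, then $Y$ tends to $0$ or $\infty$, and (2) tends to $0$. This does not happen for $t=z^i$, where all $\tau_s$ vanish.

Otherwise, the two claims show that both maxima are $0$ and that exactly the matching positions keep their weight. Let $n_i$ be the total weight $w_s$ of the positions in $D$ where $t$ agrees with $z^i$. Then
$$\ell_i(\bar x_D-\bar x_U)\longrightarrow\frac{n_iR^i}{\sum_jn_jR^j}.$$
Let $i^*$ be the largest index with $n_{i^*}>0$. After this limit, the terms of (2) with $i>i^*$ are exactly zero.

*Second limit: $R\to\infty$.* Suppose first that $U$ is shared. Then $Y=m/\sum_jn_jR^j$, where $m\ge1$ counts the matches in $U$. Hence $Y\to0$, $R^{i^*}Y\to m/n_{i^*}$, and $R^iY\to0$ for $i<i^*$. So (2) tends to $E(z^{i^*})\psi(m/n_{i^*})$.

Suppose next that $U$ is private. Then $Y=\sum_jm_jR^j/\sum_jn_jR^j$, where $m_j$ counts the agreements with $z^j$ in $U$. If the numerator does not have degree $i^*$, then $Y$ tends to $0$ or $\infty$, and (2) tends to $0$. Otherwise (2) tends to $E(z^{i^*})\psi(m_{i^*}/n_{i^*})$.

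In both cases, the value of $\psi$ is $1$ if $t$ agrees with $z^{i^*}$ at every position, and $0$ otherwise. Thus $\sum_iE(z^i)\mathbf 1[t=z^i]$ costs $S^2$.

**Step 3: splitting $X$ into sunflowers.** Consider $m$ non-constant sequences whose largest sunflower has size $M$. Those with a given pattern of $j$ classes correspond to $j$-tuples of distinct tokens. We claim that there are at most $(j!)^2M^j$ of them.

A maximal family of tuples with pairwise disjoint token sets is a sunflower, so it uses at most $jM$ tokens. By maximality, every tuple contains one of these tokens. A fraction at least $1/(j^2M)$ of the tuples therefore hold the same token in the same coordinate. Keep these tuples and delete that coordinate. A sunflower among the shorter tuples extends to one among the original tuples, so the claim follows by induction, starting from the single empty tuple.

There are at most $j^S/j!$ patterns with $j$ classes. Hence
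$$m\le\sum_{j\le S}j^Sj!\,M^j\le(S^2M)^S,\qquad\text{so}\qquad M\ge m^{1/S}/S^2.$$
Subsets of sunflowers are sunflowers. By (4), the non-constant part of $X$ splits into at most $T/k+2S^2T^{1-1/S}$ sunflowers of size at most $k$. Applying Step 2 to these and Step 1 to the constant sequences gives (1). ∎

### A.3 Corollary 1

The $T=\lfloor H/S\rfloor$ most likely sequences leave out mass at most $BT^{1-a}/(a-1)$. Theorem 1 gives the upper bound.

For the lower bound, put a prior proportional to $i^{-a}$ on the $2^{S-1}$ sequences with a given last token. Theorem 7 of Rajaraman et al. (2026) states that $H$ heads with an affine threshold read-out compute at most $2^{O(Hn^2)}$ Boolean functions of $n$ bits, in any dimension. It applies with $n=S-1$, since the skip connection is constant here.

A Hamming ball of radius $m/4$ in $\{0,1\}^m$ has at most $2^{0.82m}$ points. Take $m=C_0HS^2$ for a large absolute integer $C_0$. Then some labeling of the $m$ most likely sequences differs from every AoT in at least $m/4$ places. Use these labels as deterministic conditionals, so that $d_{KL}(\pi,\mathcal L)=0$. Each mistake has divergence at least $\log2$ and prior mass $\Omega_a(m^{-a})$. The excess is thus $\Omega_a(m^{1-a})$. ∎

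### A.4 Theorem 2

Let coordinate $d$ equal $1$ for $pos_S$ and $0$ for all other embeddings. Fill each of the first $L$ coordinates independently, as follows. Draw $\alpha_1,\dots,\alpha_{S-1},\beta_1,\dots,\beta_N$ independently and uniformly from $[1,2]$. The coordinate equals $\log\beta_b$ for $e(b)$, $\log\alpha_s$ for $pos_s$ with $s<S$, and $0$ for $pos_S$.

Use one such coordinate as the score, with $U=[S-1]$ and $D=\{S\}$. This needs only rank one, and it gives
$$Y(t)=\sum_{s<S}\alpha_s\frac{\beta_{t_s}}{\beta_{t_S}}\in\Big[\frac{S-1}2,\ 4(S-1)\Big].$$
Apply Lemma 1 with $\ell_1$ equal to coordinate $d$, and let all $c_j\to0$. It follows that any vector polynomial in $Y$ of degree $J$ that vanishes at $0$ costs $J+1$.

**Bumps.** For odd $m$, the Chebyshev polynomial $\mathrm{Ch}_m$ satisfies $|\mathrm{Ch}_m(u)|\le\min(1,m|u|)$ on $[-1,1]$, and $|\mathrm{Ch}_m'(0)|=m$. For $z\in X$, define
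$$K_z(t)=\frac{Y(t)}{Y(z)}\Big(\frac{\mathrm{Ch}_m(u)}{mu}\Big)^2,\qquad u=\frac{Y(t)-Y(z)}{4S}.$$
This is a polynomial in $Y(t)$ of degree $2m-1$ that vanishes at $0$. It satisfies $K_z(z)=1$ and $0\le K_z(t)\le8\min(1,(mu)^{-2})$.

Fix $t\ne z$. We have $Y(t)-Y(z)=\sum_{s<S}\alpha_s\xi_s$, where $\xi_s=\beta_{t_s}/\beta_{t_S}-\beta_{z_s}/\beta_{z_S}$. For some $s$, these two ratios are different monomials. If $t_S=z_S$, choose $s$ with $t_s\ne z_s$. Otherwise choose $s$ with $z_s\ne z_S$, which exists because $\kappa=0$.

The logarithm $\zeta$ of the quotient of the two ratios is a nonzero integer combination of the independent variables $\log\beta_b$. Each of these has density at most $2$, and hence so does $\zeta$. Both ratios are at least $1/2$, so $|\xi_s|\ge|\zeta|/2$. Therefore $\Pr(|\xi_s|\le v)\le8v$.

Given all variables except $\alpha_s$, the variable $u$ is uniform on an interval of length $|\xi_s|/(4S)$. Since $\int_{\mathbb R}\min(1,(mu)^{-2})\,du=4/m$,
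$$\mathbb EK_z(t)\le8\,\mathbb E\min\Big(1,\frac{16S}{m|\xi_s|}\Big)\le8\int_0^1\min\Big(1,\frac{128S}{mv}\Big)dv=O\Big(\frac{S\log m}m\Big).$$
Choose an odd $m=O(\frac{ST}\delta\log\frac{ST}\delta)$ for which this is at most $\delta/T$.

**Residuals.** Write $f=WE$, and let $K^l_z$ be the bump built from coordinate $l$. Starting from $r_0=E$ on $X$, define
$$G_l=\sum_{z\in X}r_{l-1}(z)K^l_z,\qquad r_l=r_{l-1}-G_l\ \text{ on }X.$$
Each $G_l$ is a single vector polynomial, so $G=\sum_{l\le L}G_l$ costs $2mL$.

We have $r_l(z)=-\sum_{z'\ne z}r_{l-1}(z')K^l_{z'}(z)$, and the bumps $K^l$ are independent of $r_{l-1}$. Induction on $l$ gives
$$\mathbb E\|Wr_l(z)\|_\infty\le\delta^l\|f\|_\infty\quad(z\in X),\qquad\mathbb E\|WG_l(t)\|_\infty\le\delta^l\|f\|_\infty\quad(t\notin X).$$
For some draw of the embeddings, the prior average of $\|WG(t)-f(t)\mathbf 1_X(t)\|_\infty$ is therefore at most $(\delta^L+2\delta\varepsilon)\|f\|_\infty$. By (3),
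$$d_{KL}(\pi,WG)\le d_{KL}(\pi,f)+\varepsilon\log N+(2\delta^L+4\delta\varepsilon)\|f\|_\infty.$$
If $f\ne0$, an AoT close enough to $WG$ satisfies the stated bound. If $f=0$, take $W_U=0$. ∎

### A.5 Theorem 3

Let $P\in\mathbb R^{d\times(N+S)}$ have the token embeddings and then the positional embeddings as columns. Write $\mathbf e_i$ for coordinate vectors. For $\theta=(\beta,\alpha)\in\mathbb R^N\times\mathbb R^S$, put
$$Z_t(\theta)=\sum_s\alpha_s\beta_{t_s},\qquad g_t(\theta)=\sum_s\alpha_s\beta_{t_s}(\mathbf e_{t_s}+\mathbf e_{N+s})=\mathrm{diag}(\theta)\nabla Z_t(\theta).$$
For a sequence with last token $a$, a head computes
$$A(t)=\frac{Pg_t(\theta^a)}{Z_t(\theta^a)},\qquad\theta^a_i=\exp\big((e(a)+pos_S)^\top W_{QK}P\mathbf e_i\big).\tag{6}$$
We first treat the vectors $\theta^a$ as free real variables.

Call $B\subseteq X'$ **isolated in $X'$** if, for some family $(\theta^a)_a$,

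- $B=\{t\in X':Z_t(\theta^{t_S})=0\}$, and
- the vectors $g_t(\theta^{t_S})$, $t\in B$, are linearly independent.

In that case the gradients $\nabla Z_t$ are independent among members of $B$ with the same last token. Small changes of the $\theta^a$ can thus move the values $(Z_t)_{t\in B}$ freely. The other conditions are open, so subsets of isolated sets are isolated.

We use the following theorem of Bonnice and Edelstein (1967), stated as Corollary 1.1 in Geelen and Kroeker (2022). *A finite family of nonzero, pairwise non-parallel real vectors of rank at least $2j-1$ has $j$ independent members whose span contains no other member.*

**Lemma 2.** Consider a finite family of pairwise non-parallel real vectors of rank $r$, each with at least two nonzero coordinates. There is a vector $y$ with no zero coordinate such that the members orthogonal to $y$ are independent and number at least $r/6$.

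*Proof.* Take an independent subfamily $F$ of size $\lceil r/2\rceil$ whose span contains no other member. This span contains at most $|F|$ coordinate vectors. The expansion of each one in $F$ involves at least two members, and we join two of them by an edge.

The resulting graph on $F$ has average degree at most $2$. By Turán's theorem, it has a set $F'$ of at least $|F|/3$ pairwise non-adjacent vertices. The span of $F'$ contains no coordinate vector and no member outside $F'$. A generic $y$ orthogonal to $F'$ works. ∎

**Lemma 3.** Every singleton is isolated in any set containing it. Every set $X'$ of $m$ non-constant sequences has an isolated subset of size at least $\rho(m)/6$.

*Proof.* Fix $t$ with last token $a$, and fix $s<S$. Take $\beta\equiv1$, $\alpha_S=1$, $\alpha_s=-1$, and all other coordinates of $\alpha$ zero. Then $Z_t=0$ and
$$g_t=\mathbf e_a-\mathbf e_{t_s}+\mathbf e_{N+S}-\mathbf e_{N+s}\ne0.\tag{7}$$
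For any other $t'$ ending in $a$, the polynomial $Z_{t'}-Z_t$ is nonzero and does not involve $\alpha_S$. Perturb the other variables slightly and generically, then solve $Z_t=0$ for $\alpha_S$. Now $t$ is the only sequence ending in $a$ whose denominator vanishes, and $g_t$ is arbitrarily close to (7). Here and below, unused last tokens get the all-ones vector $\theta$. This proves the first statement.

Let $M$ be the largest size of an isolated subset of $X'$. Let $X'_a$ be the set of members ending in $a$.

*(i) There are at most $2M$ last tokens.* For each last token $a$, choose a sequence in $X'_a$ and a position where it holds a token $b(a)\ne a$. The graph with edges $\{a,b(a)\}$ has a spanning forest with at least half as many edges as there are last tokens. The vectors $\mathbf e_a-\mathbf e_{b(a)}$ along this forest are independent. The vectors $\theta^a$ can be chosen separately, so (7) shows that the corresponding sequences form an isolated set.

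*(ii) In $X'_a$, each position takes at most $6M$ values.* Fix a generic positive $\alpha$ and put $v_t=\sum_s\alpha_s\mathbf e_{t_s}\in\mathbb R^N$, so that $Z_t=v_t\cdot\beta$. These vectors are distinct and have the same positive coordinate sum, so they are pairwise non-parallel. Each has at least two nonzero coordinates because $t$ is non-constant.

Their generic rank is at least their rank at $\alpha=\mathbf e_s$, which is the number of tokens seen at position $s$. Choose $\beta$ by Lemma 2. The token part of $g_t$ is $\mathrm{diag}(\beta)v_t$, so the sequences with $Z_t=0$ form an isolated set. The rank is therefore at most $6M$.

*(iii) Some set of at most $\min(S,6M)-1$ positions determines each member of $X'_a$.* Fix $\beta_b=b$ and put $v_t=(t_1,\dots,t_S)$, so that $Z_t=v_t\cdot\alpha$. These vectors have positive coordinates and the same last coordinate, so Lemma 2 applies and provides $\alpha$. The positional part of $g_t$ is $\mathrm{diag}(\alpha)v_t$, so the rank $r$ of the family is at most $\min(S,6M)$. Some $r$ coordinates, including the last, determine each vector of the span. The last coordinate is fixed on $X'_a$, which proves (iii).

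Together, (i)–(iii) give $m\le\min(N,6M)^{\min(S,6M)}=\Delta(6M)$. Hence $\rho(m)\le6M$. ∎

**Removing isolated sets.** Remove the constant sequences from $X$ one at a time. Then repeatedly remove a largest isolated subset of size at most $k$ from what remains. By (5),
$$\sum_{m\le T}\frac1{\rho(m)}\le\frac{2\sqrt T}{\rho(T)}\sum_{m\le T}m^{-1/2}\le\frac{4T}{\rho(T)}.$$
By Lemma 3 and (4), the number of steps satisfies
$$L\le T/k+24T/\rho(T)+\kappa .$$

**Full rank with free variables.** Take $L$ families $(\theta^{l,a})_a$. Let $\Phi(t)\in\mathbb R^{kL}$ list the first $k$ coordinates of the corresponding $L$ fractions in (6). We prove by induction on $L$ that the vectors $\Phi(t)$, $t\in X$, are independent for generic $(P,\theta)$. Their entries are rational functions, so one example suffices. The case $L=0$ is empty.

Let $B$ be the first set removed, isolated by $(\theta^a)_a$. Choose $P$ and the families $2,\dots,L$ generically. These families have no pole on $X$, and by induction they give full row rank on $X\setminus B$. Since $|B|\le k$, the first $k$ coordinates of the vectors $Pg_t(\theta^{t_S})$, $t\in B$, are also independent.

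Choose $\xi^a$ with $\nabla Z_t(\theta^a)\cdot\xi^a=1$ for every $t\in B$ ending in $a$, and set $\theta^{1,a}=\theta^a+\eta\xi^a$. In the matrix with rows $\Phi(t)$, multiply the first $k$ columns by $\eta$ and let $\eta\to0$. These columns tend to zero on $X\setminus B$, and to a matrix of full row rank on $B$. The limit is block triangular with full row rank. The same rank holds for small $\eta\ne0$.

**Full rank with actual heads.** Clearing denominators in a maximal minor gives a nonzero polynomial $F(P,\theta)$. Take $W^l_{QK}=\nu_l\,\mathbf e_2\mathbf e_1^\top$. Then (6) reads
$$\theta^{l,a}_i=\exp(\nu_l\,\omega_{a,i}),\qquad\omega_{a,i}=(P_{2,a}+P_{2,N+S})P_{1,i}.$$
The $\omega_{a,i}$ are linearly independent polynomials in $P$. For almost every $P$, their values are therefore linearly independent over $\mathbb Q$, and $F(P,\cdot)\ne0$. Fix such a $P$ with positive entries.

Distinct monomials in $\theta$ now become exponentials of distinct linear forms in $\nu$. Such exponentials are linearly independent, so $F\ne0$ for some real $\nu$. We have obtained $L$ actual attention patterns for which the vectors $\Phi(t)$, $t\in X$, are independent.

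**Read-out.** Choose linear forms $\Lambda_z$ with $\Lambda_z(\Phi(t))=\mathbf 1[t=z]$ for $t,z\in X$. Write $f=WE$, and let $\hat x(t)$ be the first $p$ coordinates of $x_S$. Let $W_U$ apply $\eta W$ to the first $p$ coordinates. Let the heads write into those coordinates the vector
$$\sum_{z\in X}\big(\eta^{-1}E(z)-\hat x(z)\big)\Lambda_z(\Phi(t)).$$
Each pattern needs a linear map from $\mathbb R^k$ to $\mathbb R^p$. This map splits among $\lceil\min(p,k)/d_h\rceil$ heads sharing that pattern, which gives the stated count.

The logits equal $f$ on $X$. On all of $[N]^S$, they tend to $\sum_zf(z)\Lambda_z(\Phi(t))$ as $\eta\to0$. Neither $\Phi$ nor $\Lambda_z$ depends on $f$. For small $\eta$, we thus have $\|\mathcal T\|_\infty\le C'\|f\|_\infty$ with $C'$ independent of $f$ (if $f=0$, take $W_U=0$). The divergence bound follows with $C=2(C'+1)$. ∎

### A.6 Proposition 1

Put $j=2\rho(T)$, $n=\min(N,j)$ and $s=\min(S,j)$. By (5), the set $[n]^s\times\{1\}^{S-s}$ is either all of $[N]^S$ or has at least $4T$ members. At most half of its members are constant. In both cases it contains a set $X$ of $T$ non-constant sequences.

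Consider the $pT$ log-odds $\mathcal T(t)_i-\mathcal T(t)_N$, for $i\le p$ and $t\in X$. Put $r'=\min(d,2j)$, so that $r\le r'\le4r$, and put $\mu=\min(d_h,p,r')$. The vectors $e(1),\dots,e(n),pos_1,\dots,pos_s$ lie in a subspace of dimension $r'$. The log-odds are determined by the following data.

- **Shared data.** The coordinates of these vectors in the subspace take at most $2jr'$ numbers. The skip connection contributes $p$ numbers per last token, so at most $jp$ in total.
- **Values of one head.** The map from the subspace to the log-odds has rank at most $\mu$, and takes $(p+r')\mu$ numbers.
- **Scores of one head on the first $s$ positions.** If $s<S$, the query is fixed and the scores are given by one linear form. If $s=S$, the queries span at most $\min(n,r')\le\min(N,d)\le2p$ dimensions, so we may use a bilinear form of rank at most $2\mu$. In both cases $4r'\mu$ numbers suffice.
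- **Remaining positions for one head.** If $s<S$, their total weight and weighted value are constant on $X$, and take $1+p$ numbers.

The total is at most $2jr'+jp+6H(p+r')\mu$.

We check that $2jr'+jp\le pT/2$ once $T$ exceeds an absolute constant. By (5), $j\le4\sqrt T$, which settles the case $r'\le8p$. If $r'>8p$, then $p=N-1$ and $\rho(T)>N$. Since $\Delta(\rho(T)-1)<T\le N^S$, we get $2^{\rho(T)-1}<T$. Hence $2jr'\le4j^2=O(\log^2T)$, which settles this case too.

Let $m=\min(p,r')$. Using $p+r'\le2pr'/m$, we obtain
$$\frac{pT}{12(p+r')\mu}\ge\frac T{24r'}\max\Big(1,\frac m{d_h}\Big)\ge\frac T{192r}\Big\lceil\frac{\min(p,r)}{d_h}\Big\rceil>H.$$
So the attainable log-odds lie in the image of a map of fewer than $pT$ real variables, built from arithmetic operations and exponentials.

The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, neither definable images nor closures increase dimension (van den Dries, 1998, Chapter 4). Some $(y_t)_{t\in X}\in\mathbb R^{pT}$ therefore lies outside the closure of the attainable log-odds.

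Take the uniform prior on $X$ and $\pi_t=\mathrm{Softmax}(y_t,0,\dots,0)$. Since $p\le d$, we have $d_{KL}(\pi,\mathcal L)=0$. If the divergences of a sequence of AoTs tended to zero, full support would force their log-odds to tend to $(y_t)$. Hence the excess is positive. ∎

### A.7 Other results

**Corollary 2.** Subtracting the last logit from all logits shows that $\mathcal L(N,S,d)$ and $\mathcal L(N,S,\min(d,N-1))$ give the same distributions. Theorem 3 with $k=r$ gives the upper bound, and Proposition 1 gives the lower bound.

If $N>d$, the resulting order is $T/d_h+T/\rho(T)$. Suppose also that $S\ge\log_2T$, and let $j_0\asymp\log T/\log\log T$ be the least integer with $j_0^{j_0}\ge T$. Then $\rho(T)=j_0$ if $j_0\le N$. Otherwise $\rho(T)\ge j_0>d_h$. In both cases the order is $T/d_h+T/j_0$. ∎

**Corollary 3.** Let $y(t)$ be the correct token. Use the patterns of Appendix A.5 with $k=d$. The second coordinate $v(t)$ of $x_S$ is positive because $P$ has positive entries. By independence of the $\Phi(t)$, one rank-one head per pattern can set the first coordinate of the residual stream to $y(t)v(t)$ on $X$, leaving the other coordinates unchanged.

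Let row $i$ of $W_U$ be $(i,-i^2/2,0,\dots,0)$. Logit $i$ is then $v(t)(i\,y(t)-i^2/2)$, which has its unique maximum at $i=y(t)$. For Boolean functions, take $N=2$, $S=n+1$, $d=n$ and a fixed last token. Then $T=2^n$, $\rho(T)=n$ and $\kappa=1$. ∎

**Remarks 1.** Let $\kappa=0$. If $d\le2S$, then $ST\le2S^2T/d_h$. If $d>2S$, the value $k=\min(d_h,\lceil d/S\rceil-2)$ is admissible in (1) and is at least $d_h/(3S)$. So Theorem 1 always uses $O(S^3T/d_h+S^4T^{1-1/S})$ heads.

Finally, $\rho(T)\le\max(S,\lceil T^{1/S}\rceil)$. If $\rho(T)\le S$, then $ST\le S^2T/\rho(T)$. Otherwise $T^{1-1/S}\le2T/\rho(T)$. In both cases, Theorem 1 is within a factor $O(S^4)$ of $T/d_h+T/\rho(T)$. ∎
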